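# A Short Proof of the Regret Bound for Regularized Online DR-Submodular Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Many online decision problems combine diminishing returns, a fairness objective and a hard budget. For monotone DR-submodular rewards, a concave regularizer and a budget $\rho T$, the main theorem of [Zuo et al., 2023] states that a primal-dual gradient method has $(\rho(1-\frac1e),\rho)$-regret $O(\sqrt T)$. We give a short, self-contained proof for the same algorithm and step sizes. The proof compares the primal-dual iterate with one fixed point, chosen so that the multiplier cancels in every round. We also determine exactly which reward scales the theorem allows. Finally, we show that the guarantee can be attained at every scale, with a better ratio, without any multiplier.

## 1 INTRODUCTION

In online optimization, a decision maker commits to an action before learning what it earns or costs. An advertiser, for example, divides its spending among channels day after day. Each channel has diminishing returns, the campaign should be balanced on average, and the total budget cannot be exceeded.

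[Zuo et al., 2023] model this with monotone DR-submodular rewards, a concave regularizer of the average action, and a budget $\rho T$ over $T$ rounds. Their Theorem 1 bounds the regret of Dual Online Non-oblivious Gradient Ascent. They describe their proof as having three stages: a primal regret bound, a dual regret bound, and an argument that combines the two.

Our proof rests on one observation. For any action $\mathbf y$, the action $\rho\mathbf y$ keeps a $\rho$ fraction of the value and costs at most $\rho$ in every round. Against this action, the terms containing the multiplier cancel before any sum is taken. The results are as follows.

- We prove the theorem of [Zuo et al., 2023] from one per-round inequality and one telescoping sum (Theorem 1). Section 5.1 contains the whole proof, including both lemmas.
- The theorem needs a normalization of the rewards that its printed statement omits. We prove it at every reward scale for which it is true, and give a counterexample at every other scale (Proposition 1).
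- If the algorithm may be changed, the multiplier, the stopping time and the normalization all disappear. The ratio $\rho(1-\frac1e)$ then improves to $1-e^{-\rho}$ (Theorem 2).

The proofs of the last two results are in the appendices. The main proof does not use them.

## 2 RELATED WORK

**Online submodular maximization.** [Chen et al., 2018] showed that online gradient ascent achieves the ratio $\frac12$. [Zhang et al., 2022] raised this to $1-\frac1e$ with a non-oblivious function, following [Filmus and Ward, 2014] and [Mitra et al., 2021]. Our Lemma 1 is the inequality of Zhang et al. with a factor $\rho$ built in, and its proof condenses their integration by parts into one derivative. Lemma 2 is due to [Zinkevich, 2003].

**Online learning with budgets.** [Zuo et al., 2023] build on [Castiglioni et al., 2022]. The adversarial analysis there bounds the primal and dual regrets separately up to the stopping time. It then introduces the best unconstrained action on that prefix as an intermediate benchmark, bounds the Lagrangian using the better of this action and the void action, and transfers the result to the full horizon. Our proof needs neither the separate bounds, nor the intermediate benchmark, nor the choice between two actions.

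Both devices that allow this have been used before. [Fikioris and Tardos, 2023] compare with an action scaled down to meet the per-round budget, in bandits with knapsacks over a finite action set. [Mahdavi et al., 2012] analyze primal and dual gradient steps with a joint squared distance, for convex losses and soft constraints. Our contribution is to combine these devices into a short proof for DR-submodular rewards and a hard budget. More recently, [Sarkar et al., 2025] treated approximately convex objectives with a single learner, but their algorithm may exceed the budget by a logarithmic factor.

**Regularized optimization.** Concave functions of an average appear in [Agrawal and Devanur, 2014] and [Balseiro et al., 2021]. We handle the regularizer by Jensen's inequality, as [Zuo et al., 2023] do.

## 3 PRELIMINARIES

Vectors are compared coordinatewise, and $\mathbf x\vee\mathbf y$ is their coordinatewise maximum. The norm is Euclidean. The projection $\Pi_{\mathcal K}$ onto a closed convex set $\mathcal K$ does not increase the distance to any point of $\mathcal K$. We write $\kappa=1-\frac1e$.

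Let $\mathcal X=\prod_{i=1}^n[0,b_i]$. A differentiable function $f$ on $\mathcal X$ is *monotone DR-submodular* if $\nabla f(\mathbf x)\ge\nabla f(\mathbf y)\ge\mathbf 0$ whenever $\mathbf x\le\mathbf y$. For such a function and all $\mathbf v,\mathbf y\in\mathcal X$,

$$f(\mathbf y)-f(\mathbf v)\le f(\mathbf v\vee\mathbf y)-f(\mathbf v)\le\langle\nabla f(\mathbf v),\mathbf v\vee\mathbf y-\mathbf v\rangle\le\langle\nabla f(\mathbf v),\mathbf y\rangle.\tag{1}$$

The three steps use monotonicity, the mean value theorem with the decreasing gradient, and $\mathbf v\vee\mathbf y-\mathbf v\le\mathbf y$.

When $f(\mathbf 0)=0$, the *non-oblivious function* of $f$ is $F(\mathbf x)=\int_0^1\frac{e^{z-1}}{z}f(z\mathbf x)\,dz$. We use only its gradient,

$$\nabla F(\mathbf x)=\int_0^1e^{z-1}\nabla f(z\mathbf x)\,dz.$$

For a nonsmooth concave or convex function, $\nabla$ denotes a supergradient or subgradient.

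## 4 PROBLEM FORMULATION

In round $t=1,\dots,T$, the learner plays $\mathbf x_t\in\mathcal P$ and then sees a reward function $f_t$ and a cost function $c_t$, both chosen by an adversary. A regularizer $r$ is known in advance. The learner must keep $\sum_tc_t(\mathbf x_t)\le\rho T$. Its $(\alpha,\beta)$-regret against $\mathbf y\in\mathcal P$ is

$$\mathcal R_T^{\alpha,\beta}(\mathbf y)=\alpha\sum_{t=1}^Tf_t(\mathbf y)+\beta Tr(\mathbf y)-\sum_{t=1}^Tf_t(\mathbf x_t)-Tr\Big(\frac1T\sum_{t=1}^T\mathbf x_t\Big).$$

[Zuo et al., 2023] take $\mathbf y$ to be the best fixed action that respects the budget. Our upper bounds hold for all $\mathbf y\in\mathcal P$. We assume $\rho\in(0,1]$, since for $\rho=0$ their algorithm always plays $\mathbf 0$ and the claim is trivial.

## 5 MAIN RESULTS

### 5.1 CONCAVE REGULARIZER

**Assumption 1.**

1. $\mathcal P\subseteq\mathcal X$ is closed and convex, and contains $\mathbf 0$.
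2. Each $f_t$ is monotone DR-submodular, each $c_t:\mathcal P\to[0,1]$ is convex, and $r:\mathcal P\to\mathbb R$ is concave.
3. $f_t(\mathbf 0)=c_t(\mathbf 0)=r(\mathbf 0)=0$.

This is the setting of [Zuo et al., 2023]. To make the constant in $O(\sqrt T)$ explicit, let $D$ be the diameter of $\mathcal P$, and let $G$ bound $\|\nabla f_t\|$, $\|\nabla c_t\|$ and $\|\nabla r\|$ on $\mathcal P$. Define the *reward scale*

$$M=\max_t\,\sup_{\mathbf y\in\mathcal P}\big(\kappa f_t(\mathbf y)+r(\mathbf y)\big).$$

Their primal and dual step sizes both equal $1/\sqrt t$, and projection onto a product acts on each factor separately. So their algorithm is exactly the following one, with the cap $\Lambda=1/\rho$.

> **Algorithm 1** Dual Online Non-oblivious Gradient Ascent [Zuo et al., 2023]
>
> Let $\mathcal K=\mathcal P\times[0,\Lambda]$ and $B_1=\rho T$. Choose any $(\tilde{\mathbf x}_1,\lambda_1)\in\mathcal K$. For $t=1,\dots,T$:
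>
> 1. Play $\mathbf x_t=\tilde{\mathbf x}_t$ if $B_t\ge1$, and $\mathbf x_t=\mathbf 0$ otherwise.
> 2. Observe $f_t$ and $c_t$, and set $B_{t+1}=B_t-c_t(\mathbf x_t)$.
> 3. Set $\mathbf g_t=\big(\nabla F_t(\mathbf x_t)+\nabla r(\mathbf x_t)-\lambda_t\nabla c_t(\mathbf x_t),\ \ c_t(\mathbf x_t)-\rho\big)$.
> 4. Set $(\tilde{\mathbf x}_{t+1},\lambda_{t+1})=\Pi_{\mathcal K}\big((\mathbf x_t,\lambda_t)+\mathbf g_t/\sqrt t\big)$.

Step 1 ensures that the budget is never exceeded. The analysis uses two elementary facts.

**Lemma 1** *If $f$ is monotone DR-submodular and $f(\mathbf 0)=0$, then for all $\mathbf x,\mathbf y\in\mathcal X$,*

$$\langle\nabla F(\mathbf x),\rho\mathbf y-\mathbf x\rangle\ge\rho\kappa f(\mathbf y)-f(\mathbf x).$$

*Proof.* By (1) and $f\ge0$, we have $\rho f(\mathbf y)-f(z\mathbf x)\le\langle\nabla f(z\mathbf x),\rho\mathbf y\rangle$. Hence

$$\frac{d}{dz}\Big[e^{z-1}\big(\rho f(\mathbf y)-f(z\mathbf x)\big)\Big]\le e^{z-1}\langle\nabla f(z\mathbf x),\rho\mathbf y-\mathbf x\rangle.$$

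Integrate over $z\in[0,1]$. ∎

**Lemma 2** *Let $\mathcal K$ be a closed convex set of diameter at most $\delta$, and let $\mathbf w_1,\mathbf u\in\mathcal K$. If $\mathbf w_{t+1}=\Pi_{\mathcal K}(\mathbf w_t+\mathbf g_t/\sqrt t)$ and $\|\mathbf g_t\|\le\Gamma$ for all $t\le\tau$, then*

$$\sum_{t\le\tau}\langle\mathbf g_t,\mathbf u-\mathbf w_t\rangle\le\big(\tfrac12\delta^2+\Gamma^2\big)\sqrt\tau.$$

*Proof.* Let $d_t=\|\mathbf w_t-\mathbf u\|^2\le\delta^2$. Then $d_{t+1}\le d_t-\frac2{\sqrt t}\langle\mathbf g_t,\mathbf u-\mathbf w_t\rangle+\frac{\Gamma^2}t$. Multiplying by $\sqrt t/2$ and summing gives

$$\sum_{t\le\tau}\langle\mathbf g_t,\mathbf u-\mathbf w_t\rangle\le\sum_{t\le\tau}\Big(\frac{\sqrt t-\sqrt{t-1}}2\,d_t+\frac{\Gamma^2}{2\sqrt t}\Big)\le\big(\tfrac12\delta^2+\Gamma^2\big)\sqrt\tau.\qquad∎$$

**Theorem 1** *Let Assumption 1 hold, and suppose that $M\le\Lambda$ or $\rho=1$. Then for every $\mathbf y\in\mathcal P$, Algorithm 1 satisfies*

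$$\mathcal R_T^{\rho(1-1/e),\,\rho}(\mathbf y)\le C\sqrt T+\Lambda,\qquad C=\tfrac12(D^2+\Lambda^2)+(2+\Lambda)^2G^2+1.$$

*Proof.* By Jensen's inequality for $r$, the regret is at most $\sum_{t=1}^T\Delta_t$, where

$$\Delta_t=\rho\kappa f_t(\mathbf y)+\rho r(\mathbf y)-f_t(\mathbf x_t)-r(\mathbf x_t).$$

Let $1,\dots,\tau$ be the rounds with $B_t\ge1$. If $\rho=1$, then $\tau=T$. Put $\mu=\Lambda$ if $\tau<T$ and $\mu=0$ otherwise. We compare $\mathbf w_t=(\tilde{\mathbf x}_t,\lambda_t)$ with the point $\mathbf u=(\rho\mathbf y,\mu)\in\mathcal K$.

Since $r$ and $c_t$ vanish at $\mathbf 0$, concavity gives $r(\rho\mathbf y)\ge\rho r(\mathbf y)$ and convexity gives $c_t(\rho\mathbf y)\le\rho$. For $t\le\tau$ we have $\tilde{\mathbf x}_t=\mathbf x_t$. So Lemma 1 and the tangent inequalities for $r$ and $c_t$ yield

$$\begin{aligned}\langle\mathbf g_t,\mathbf u-\mathbf w_t\rangle&\ge\Delta_t+\lambda_t\big(c_t(\mathbf x_t)-\rho\big)+(\mu-\lambda_t)\big(c_t(\mathbf x_t)-\rho\big)\\&=\Delta_t+\mu\big(c_t(\mathbf x_t)-\rho\big).\end{aligned}\tag{2}$$

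For $t>\tau$ we have $\mathbf x_t=\mathbf 0$ and $\mu=\Lambda$, so the last expression in (2) is at most $\rho M-\rho\Lambda\le0$. Sum that expression over all $T$ rounds. Using $\sum_t(c_t(\mathbf x_t)-\rho)=-B_{T+1}$, we get

$$\sum_{t=1}^T\Delta_t\le\sum_{t\le\tau}\langle\mathbf g_t,\mathbf u-\mathbf w_t\rangle+\mu B_{T+1}.$$

The sum on the right is at most $C\sqrt T$ by Lemma 2, with $\delta^2=D^2+\Lambda^2$ and $\Gamma^2=(2+\Lambda)^2G^2+1$. The last term is at most $\Lambda$, because either $\mu=0$ or $B_{T+1}<1$. ∎

Taking $\Lambda=1/\rho$ gives Theorem 1 of [Zuo et al., 2023]. The proof applies to each realized sequence of functions, so the adversary may be adaptive.

### 5.2 THE REWARD SCALE

The printed statement in [Zuo et al., 2023] has no condition on $M$. The cap $1/\rho$ comes from [Castiglioni et al., 2022], where rewards lie in $[0,1]$. The corresponding normalization $f_t+r\le1$ gives $M\le1\le1/\rho$, so Theorem 1 covers it. The next result shows that the condition $M\le1/\rho$ cannot be relaxed.

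**Proposition 1** *Let $0<\rho<1$ and $M>1/\rho$. There are instances satisfying Assumption 1, with reward scale $M$ and with $D,G$ independent of $T$, on which Algorithm 1 with $\Lambda=1/\rho$ has $(\rho(1-\frac1e),\rho)$-regret $\Omega(T)$ against the best fixed action that respects the budget.*

For such rewards, Theorem 1 shows that raising the cap to $M$ restores the guarantee.

### 5.3 REMOVING THE MULTIPLIER

The action $\rho\mathbf y$ used in the proof lies in $\rho\mathcal P$, and every action in $\rho\mathcal P$ is affordable in every round. The learner can therefore simply stay in that set.

**Theorem 2** *Let Assumption 1 hold. Play $\mathbf x_1=\mathbf 0$ and*

$$\mathbf x_{t+1}=\Pi_{\rho\mathcal P}\big(\mathbf x_t+\mathbf h_t/\sqrt t\big),\qquad\mathbf h_t=\int_0^1e^{\rho(z-1)}\nabla f_t(z\mathbf x_t)\,dz+\nabla r(\mathbf x_t).$$

*Then $c_t(\mathbf x_t)\le\rho$ for every $t$, and for every $\mathbf y\in\mathcal P$,*

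$$\mathcal R_T^{1-e^{-\rho},\,\rho}(\mathbf y)\le\big(\tfrac12D^2+4G^2\big)\sqrt T.$$

By concavity, $1-e^{-\rho}\ge\rho(1-\frac1e)$, with strict inequality for $0<\rho<1$. So this method attains the guarantee of [Zuo et al., 2023] at every reward scale, without observing the costs. The weight $e^{\rho(z-1)}$ is the one that [Zhang et al., 2022] use for weakly DR-submodular functions. Offline, $1-e^{-\rho}$ is the known ratio of continuous greedy stopped at time $\rho$ [Feldman et al., 2011].

**Remark:** [Zuo et al., 2023] also state a second theorem, on a Frank-Wolfe method with stochastic rewards. We do not reprove it, because Appendix C shows that it fails as stated for $\rho=1/50$.

## 6 CONCLUSION

The regret bound for Dual Online Non-oblivious Gradient Ascent follows from comparing one projected gradient sequence with the single point $(\rho\mathbf y,\mu)$. The first coordinate accounts for the factor $\rho$, and the second pays for the rounds after the budget runs out. The argument covers exactly the reward scales at which the bound holds. It also leads to a method with no multiplier and a better ratio.

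## References

Shipra Agrawal and Nikhil R. Devanur. Bandits with concave rewards and convex knapsacks. In *ACM Conference on Economics and Computation*, pages 989–1006, 2014.

Santiago Balseiro, Haihao Lu, and Vahab Mirrokni. Regularized online allocation problems: Fairness and beyond. In *International Conference on Machine Learning*, pages 630–639, 2021.

Matteo Castiglioni, Andrea Celli, and Christian Kroer. Online learning with knapsacks: the best of both worlds. In *International Conference on Machine Learning*, pages 2767–2783, 2022. Extended version: arXiv:2202.13710.

Lin Chen, Hamed Hassani, and Amin Karbasi. Online continuous submodular maximization. In *International Conference on Artificial Intelligence and Statistics*, pages 1896–1905, 2018.

Moran Feldman, Joseph Naor, and Roy Schwartz. A unified continuous greedy algorithm for submodular maximization. In *IEEE Symposium on Foundations of Computer Science*, 2011.

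Giannis Fikioris and Éva Tardos. Approximately stationary bandits with knapsacks. In *Conference on Learning Theory*, 2023. arXiv:2302.14686.

Yuval Filmus and Justin Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM Journal on Computing*, 43(2), 2014.

Mehrdad Mahdavi, Rong Jin, and Tianbao Yang. Trading regret for efficiency: Online convex optimization with long term constraints. *Journal of Machine Learning Research*, 13, 2012. arXiv:1111.6082.

Siddharth Mitra, Moran Feldman, and Amin Karbasi. Submodular + concave. *Advances in Neural Information Processing Systems*, 34:11577–11591, 2021.

Dhruv Sarkar, Samrat Mukhopadhyay, and Abhishek Sinha. Online learning for approximately-convex functions with long-term adversarial constraints. arXiv:2508.16992, 2025.

Qixin Zhang, Zengde Deng, Zaiyi Chen, Haoyuan Hu, and Yu Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. In *International Conference on Machine Learning*, pages 26116–26134, 2022.

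Martin Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*, pages 928–936, 2003.

Pengyu Zuo, Yao Wang, and Shaojie Tang. Regularized online DR-submodular optimization. In *Conference on Uncertainty in Artificial Intelligence*, PMLR 216:2608–2617, 2023.

## A PROOF OF PROPOSITION 1

Choose $a\in(1/\rho,M)$ and an integer $k$ with $(a-1/\rho)\sqrt k\ge1$. Let $N=\lceil\rho T\rceil+k$, with $T$ large enough that $N<T$. Take $\mathcal P=[0,1]$, $r(x)=ax$, and

$$\big(f_t(x),c_t(x)\big)=\begin{cases}(0,\ x),&t\le N,\\ \big((M-a)x/\kappa,\ 0\big),&t>N.\end{cases}$$

The reward scale is $M$.

In rounds $t\le N$, the first coordinate of $\mathbf g_t$ is $a-\lambda_t\ge a-1/\rho$. Since $\sum_{s\le k}s^{-1/2}\ge\sqrt k$, the algorithm plays $x_t=1$ whenever $k<t\le N$ and $B_t\ge1$, whatever its starting point. As $N-k\ge\rho T$, this forces $B_{N+1}<1$. So the algorithm plays $0$ after round $N$, and its total payoff is $a\sum_{t\le N}x_t\le a\rho T$.

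The best fixed action that respects the budget is $y=\rho T/N=1-O(1/T)$. The regret against it is at least

$$\rho y\big(aT+(M-a)(T-N)\big)-a\rho T=\rho(1-\rho)(M-a)T-O(1).\qquad∎$$

## B PROOF OF THEOREM 2

Since $\mathbf x_t/\rho\in\mathcal P$, convexity gives $c_t(\mathbf x_t)\le\rho\,c_t(\mathbf x_t/\rho)\le\rho$. By (1),

$$\frac d{dz}\Big[e^{\rho(z-1)}\big(f_t(\mathbf y)-f_t(z\mathbf x_t)\big)\Big]\le e^{\rho(z-1)}\langle\nabla f_t(z\mathbf x_t),\rho\mathbf y-\mathbf x_t\rangle.$$

Integrate over $[0,1]$ and add $\rho r(\mathbf y)-r(\mathbf x_t)\le\langle\nabla r(\mathbf x_t),\rho\mathbf y-\mathbf x_t\rangle$. This gives

$$(1-e^{-\rho})f_t(\mathbf y)+\rho r(\mathbf y)-f_t(\mathbf x_t)-r(\mathbf x_t)\le\langle\mathbf h_t,\rho\mathbf y-\mathbf x_t\rangle.$$

Sum over $t$. By Jensen's inequality, the sum of the left sides is at least the regret. Lemma 2 on $\rho\mathcal P$, with $\delta=D$ and $\Gamma=2G$, bounds the sum of the right sides. ∎

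## C THE STOCHASTIC THEOREM

Theorem 2 of [Zuo et al., 2023] asserts expected $(\rho e^{-\rho},\rho e^{-\rho})$-regret $O(\sqrt T)$ for i.i.d. smooth monotone DR-submodular rewards on a down-closed set. When $f_t=f$ for all $t$ and $r=0$, their method starts at $\mathbf 0$ and moves by $\frac1T\arg\max_{\mathbf v\in\mathcal P}\langle\nabla f(\mathbf x_t),\mathbf v\rangle$ in each round. Once less than one unit of budget remains, it plays $\mathbf 0$.

Take $\rho=1/50$ and

$$\mathcal P=\{(p,q)\ge\mathbf 0:p+q\le1\},\qquad f(p,q)=1-e^{-p}(1-0.99q),\qquad c_t(p,q)=p.$$

The function $f$ is smooth and monotone DR-submodular on $[0,1]^2$, and $f(\mathbf 0)=0$. Since $\nabla f(p,0)=e^{-p}(1,0.99)$, the method plays $\mathbf x_t=(\frac{t-1}T,0)$ until it stops. It has spent $\frac{t(t-1)}{2T}$ after round $t$, so it stops at round $T/5+O(1)$. Its reward is

$$T\int_0^{1/5}(1-e^{-p})\,dp+O(1)\le0.0188\,T+O(1).$$

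The action $(0,1)$ costs nothing and earns $0.99$ per round. The scaled benchmark is therefore at least $0.99\rho e^{-\rho}T\ge0.0194\,T$, and the regret is linear in $T$.
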